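# A Short Proof of the *m*-Connecting Factorization for Ancestral Graph Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Andrews's dissertation concerns a directed maximal ancestral graph and a probability measure with finite multiinformation and a density with respect to a σ-finite product measure. It states that the global Markov property is equivalent to one factorization equation, and also to one linear equation in the multiinformation. We give a short proof whose central step is a Möbius inversion on the interval between an ancestral set and its closure. The proof covers every acyclic directed mixed graph, and it needs finite multiinformation only for the linear equation.

## 1 Introduction

### 1.1 Motivation

The Markov model of a directed acyclic graph is described by a single factorization. Andrews [1, Theorem 4.3.1] obtained a single equation for directed maximal ancestral graphs (MAGs), which also represent latent confounding. His construction writes the indicator of the non-*m*-connecting sets as a difference $u^+-u^-$ of two sums of conditional independence terms. The difficulty is to show that the statements in $u^+$, as they stand after cancellation, imply the global Markov property.

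The argument in [1] derives the required independences with a recursive algorithm, minimal latent sets and a four-part partition of the vertices. We use none of these. Instead we take an extremal violation of the ordered local Markov property. Möbius inversion produces a term of $u^+$ that detects the violation, and marginalizing one vertex shows that no term can do so. We never need to know which terms survive the cancellation.

### 1.2 Outline

Section 2 fixes notation, states the two standard results that we use, and reviews earlier work. Section 3 proves the theorem, stated as Theorem 3.1, and works through an example. Section 4 concludes. No result of [1] is assumed.

## 2 Background and Related Work

Throughout, $V$ is a finite non-empty set with a total order $\le$. The words *first* and *last* refer to this order. We write $v$ for $\{v\}$ when convenient.

### 2.1 Conditional Independence

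Let $P$ be the law of $(X_a)_{a\in V}$, with density $f$ with respect to a σ-finite product measure. The marginal densities are $f_T$, with $f_\varnothing=1$. The symbol $\perp\!\!\!\perp$ denotes conditional independence under $P$. It obeys the semi-graphoid axioms: triviality, symmetry, decomposition, weak union and contraction.

**Definition** (*reduction*). Let $S\subseteq T$ have the same last vertex $b$. We write $T\rightsquigarrow S$ if $b\perp\!\!\!\perp T\setminus S\mid S\setminus b$.

For $S\subseteq T\subseteq U$ with the same last vertex, weak union, decomposition and contraction give

$$U\rightsquigarrow S\quad\Longleftrightarrow\quad U\rightsquigarrow T\ \text{ and }\ T\rightsquigarrow S.\tag{1}$$

In particular, $U\rightsquigarrow S$ implies $T\rightsquigarrow T'$ whenever $S\subseteq T'\subseteq T\subseteq U$.

The *multiinformation* is $m_P(T)=\int\log\big(f_T/\prod_{a\in T}f_a\big)\,dP$. For $M\subseteq N$ with the same last vertex $b$, put

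$$\iota_{N,M}=\log f_N-\log f_{N\setminus b}-\log f_M+\log f_{M\setminus b}.$$

This is the log-likelihood ratio of $f_N$ to the probability density $f_{N\setminus b}f_M/f_{M\setminus b}$. The following is therefore the usual nonnegativity of relative entropy, with its equality case.

**Proposition 2.1** (see [8, Chapter 2]). *The function $\iota_{N,M}$ is finite $P$-a.e., its negative part is integrable, and $\int\iota_{N,M}\,dP\in[0,\infty]$. Moreover,*

$$N\rightsquigarrow M\quad\Longleftrightarrow\quad \iota_{N,M}=0\ \ P\text{-a.e.}\quad\Longleftrightarrow\quad\int\iota_{N,M}\,dP=0.$$

*If $m_P$ is finite, the integral equals $m_P(N)-m_P(N\setminus b)-m_P(M)+m_P(M\setminus b)$.*

### 2.2 Ancestral Graphs

An *acyclic directed mixed graph* (ADMG) $\mathcal G$ on $V$ has edges $\to$ and $\leftrightarrow$ and no directed cycle. Directed MAGs [6] are a special case. We assume that $\le$ is *consistent* with $\mathcal G$, meaning that parents precede their children.

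We write $\mathrm{pa}(T)$ for the parents of $T$, $\mathrm{an}(T)$ for its ancestors (including $T$), and $\mathcal G_T$ for the induced subgraph. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$. A *district* is a connected component of the bi-directed edges.

A *collider* on a path is an interior vertex at which both edges have arrowheads. On a *collider path*, every interior vertex is a collider. A set $Z$ *m-separates* $X$ and $Y$ if every path between them has an interior non-collider in $Z$ or a collider outside $\mathrm{an}(Z)$. The *global Markov property* requires $X\perp\!\!\!\perp Y\mid Z$ for all such disjoint $X,Y,Z$.

**Definition** (*closure*). Let $T$ have last vertex $b$, and let $D(T)$ be the district of $b$ in $\mathcal G_{\mathrm{an}(T)}$. The *closure* of $T$ is $\mathrm{cl}(T)=D(T)\cup\mathrm{pa}(D(T))$.

The closure depends only on $\mathrm{an}(T)$, lies inside $\mathrm{an}(T)$, and has last vertex $b$. For $S$ and $T$ with the same last vertex,

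$$S\subseteq\mathrm{an}(T)\ \Rightarrow\ \mathrm{cl}(S)\subseteq\mathrm{cl}(T),\qquad\qquad \mathrm{cl}(\mathrm{cl}(T))=\mathrm{cl}(T).\tag{2}$$

The first holds because districts grow with the graph. The second holds because $D(T)\subseteq\mathrm{cl}(T)\subseteq\mathrm{an}(T)$.

We use Richardson's *ordered local Markov property*, which is also the starting point of [1].

**Proposition 2.2** ([5, Theorem 2]). *Let $\mathcal G$ be an ADMG with any consistent order. Then $P$ satisfies the global Markov property for $\mathcal G$ if and only if $A\rightsquigarrow\mathrm{cl}(A)$ for every non-empty ancestral set $A$.*

**Definition** (*m-connecting set* [1]). A non-empty set $T$ is *m-connecting* if every two of its vertices are joined by a collider path in $\mathcal G_{\mathrm{an}(T)}$. The family of these sets is $\mathcal M$. The family of all other non-empty sets is $\mathcal N$, and its indicator is $\delta_{\mathcal N}$.

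### 2.3 Imsets and Möbius Inversion

An *imset* is an integer-valued function on the subsets of $V$. For an imset $u$ and a real set function $m$, define

$$(\mu u)(S)=\sum_{T\supseteq S}(-1)^{|T\setminus S|}u(T),\qquad u^\top m=\sum_T u(T)\,m(T).$$

The *interaction information rate* of $T$ is $\phi_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}\log f_S$. Möbius inversion [7] gives $\log f=\sum_{T\ne\varnothing}\phi_T$.

For $M\subseteq N$ with the same last vertex $b$, let $\delta_{N,M}$ be the indicator of $\{T: b\in T\subseteq N,\ T\not\subseteq M\}$. Thus

$$\delta_{N,M}(T)=\mathbf 1[T\subseteq N]-\mathbf 1[T\subseteq N\setminus b]-\mathbf 1[T\subseteq M]+\mathbf 1[T\subseteq M\setminus b],$$

and Möbius inversion gives

$$(\mu\delta_{N,M})^\top m=m(N)-m(N\setminus b)-m(M)+m(M\setminus b),\qquad \sum_T\delta_{N,M}(T)\,\phi_T=\iota_{N,M}.\tag{3}$$

### 2.4 Relation to Other Work

The theorem, the construction of $u^\pm$, and the reduction to Proposition 2.2 are due to Andrews [1]. Andrews, Cooper, Richardson and Spirtes [2] develop that work for ADMGs and positive measures. The link between imsets, multiinformation and factorization is Studený's [8].

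Hu and Evans [3] describe the *m*-connecting sets by heads and tails. Lemma 3.1 below is a form of their description and of [1, Lemma 4.3.3]. In [4] they show that $\mu\delta_{\mathcal N}$ need not define the model, and they use *power DAGs* to build a different imset that does. The step in Lemma 3.3, marginalizing one childless vertex of a district, also underlies their power DAGs. The use of ancestral sets that are maximal for a given closure goes back to Richardson [5].

Our contribution is the interval argument of Lemma 3.4, together with the observation in Lemma 3.2 that makes it applicable.

## 3 Factorization

### 3.1 Preliminaries

The following restates Algorithms 2 and 3 of [1].

**Algorithm 1.** Start with two empty lists $\mathsf L^+$ and $\mathsf L^-$. For each $b\in V$, do the following.

1. Form a pool of all members of $\mathcal N$ with last vertex $b$.
2. While the pool is non-empty, choose a maximal member $N$ and a maximal *m*-connecting set $M$ with $b\in M\subseteq N$. Record $(N,M)$, and delete from the pool every $T\subseteq N$ with $T\not\subseteq M$. Call the recorded pairs $(N_1,M_1),\dots,(N_n,M_n)$.
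3. For $\varnothing\ne K\subseteq J\subseteq\{1,\dots,n\}$, put $N_J=\bigcap_{j\in J}N_j$ and $M_K=\bigcap_{k\in K}M_k$. Add the pair $(N_J,\,N_J\cap M_K)$ to $\mathsf L^+$ if $|J\setminus K|$ is even, and to $\mathsf L^-$ if it is odd.

Discard the pairs with $\delta_{N,M}=0$. Cancel, one for one, pairs in opposite lists that have the same $\delta_{N,M}$. Return

$$u^{\pm}=\sum_{(N,M)\in\mathsf L^\pm}\delta_{N,M}.\tag{4}$$

We need only two properties of this output.

**Definition** (*admissible decomposition*). A pair $(N,M)$ with $N\neq\varnothing$ is *admissible* if $\mathrm{cl}(N)\subseteq M\subseteq N$. Two finite lists $\mathsf L^\pm$ of admissible pairs form an *admissible decomposition* if the imsets (4) satisfy $u^+-u^-=\delta_{\mathcal N}$.

Lemma 3.1 recognizes *m*-connecting sets by their closures.

**Lemma 3.1.** *A non-empty set $T$ is m-connecting if and only if $T\subseteq\mathrm{cl}(T)$.*

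*Proof.* The last vertex $b$ of $T$ has no child in $\mathrm{an}(T)$. A collider path from $b$ in $\mathcal G_{\mathrm{an}(T)}$ therefore has the form $b\leftrightarrow\cdots\leftrightarrow d$ or $b\leftrightarrow\cdots\leftrightarrow d\leftarrow a$, where possibly $d=b$. So it ends in $\mathrm{cl}(T)$.

Conversely, take two vertices of $\mathrm{cl}(T)$. Replace each one that lies outside $D(T)$ by a child in $D(T)$. Join the results by a possibly trivial bi-directed path in $D(T)$, and restore the directed end edges. This is a collider path. ∎

Lemma 3.2 is the only place where we look inside the algorithm.

**Lemma 3.2.** *Algorithm 1 returns an admissible decomposition, whatever choices it makes.*

*Proof.* Fix $b$. We first show by induction on $i$ that

$$M_i=\mathrm{cl}(N_i)\subseteq N_i.\tag{5}$$

The set $N'=N_i\cup\mathrm{cl}(N_i)$ has the same ancestors as $N_i$, and hence the same closure. So $N'\in\mathcal N$ by Lemma 3.1.

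Suppose $N'$ was deleted at a step $j<i$, so that $N'\subseteq N_j$ and $N'\not\subseteq M_j$. Since $\mathrm{cl}(N_i)\subseteq\mathrm{cl}(N_j)=M_j$, we get $N_i\not\subseteq M_j$. Then $N_i$ would have been deleted too. Hence $N'$ is in the pool at step $i$, and maximality gives $N'=N_i$.

By (2) and Lemma 3.1, $\mathrm{cl}(N_i)$ is *m*-connecting and contains every *m*-connecting $T$ with $b\in T\subseteq N_i$. This proves (5).

It follows that $\mathrm{cl}(N_J)\subseteq M_j\subseteq N_j$ for every $j\in J$. Thus each pair $(N_J,N_J\cap M_K)$ is admissible.

Discarding and cancelling do not change $u^+-u^-$, so we evaluate this difference before those steps. It vanishes at $\varnothing$. Let $T$ have last vertex $b$, and put $U=\{j:T\subseteq N_j\}$. Only pairs formed at $b$ contribute at $T$, and

$$u^+(T)-u^-(T)=\sum_{\varnothing\neq K\subseteq U}\mathbf 1[T\not\subseteq M_K]\sum_{K\subseteq J\subseteq U}(-1)^{|J\setminus K|}.$$

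The inner sum is $1$ if $K=U$ and $0$ otherwise. So the total is $1$ if $T\not\subseteq M_j$ for some $j\in U$, and $0$ otherwise. If $T\in\mathcal N$, the step that deleted $T$ supplies such a $j$. If $T\in\mathcal M$, then $T\subseteq\mathrm{cl}(T)\subseteq M_j$ for all $j\in U$. ∎

### 3.2 Factorization Implies Markov

Lemma 3.3 removes one vertex from both sides of a reduction.

**Lemma 3.3.** *Let $E$ be ancestral with last vertex $b$, and let $v\in D(E)\setminus b$ have no child in $E$. Suppose the marginal of $P$ on $E\setminus b$ satisfies the global Markov property for $\mathcal G_{E\setminus b}$. If $E\rightsquigarrow\mathrm{cl}(E)$, then $E\setminus v\rightsquigarrow\mathrm{cl}(E)\setminus v$.*

*Proof.* Put $Y=E\setminus\mathrm{cl}(E)$ and $Z=\mathrm{cl}(E)\setminus\{b,v\}$. Apply Proposition 2.2 to $\mathcal G_{E\setminus b}$, using a consistent order in which $v$ is last. The district of $v$ in this graph lies in $D(E)$, so that district and its parents lie in $Z\cup v$. Weak union gives $v\perp\!\!\!\perp Y\mid Z$.

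By hypothesis, $b\perp\!\!\!\perp Y\mid Z\cup v$. Contraction and decomposition give $b\perp\!\!\!\perp Y\mid Z$, which is the claim. ∎

Lemma 3.4 is the main step.

**Lemma 3.4.** *Let $\mathsf L^\pm$ be an admissible decomposition. If $N\rightsquigarrow M$ for every $(N,M)\in\mathsf L^+$, then $P$ satisfies the global Markov property for $\mathcal G$.*

*Proof.* Suppose not. By Proposition 2.2, $A\rightsquigarrow\mathrm{cl}(A)$ fails for some non-empty ancestral set $A$. Choose such an $A$ so that, in order of priority:

- (a) its last vertex $b$ is as early as possible;
- (b) its closure $C=\mathrm{cl}(A)$ has as many elements as possible;
- (c) $A$ has as many elements as possible.

*Step 1: some pair in $\mathsf L^+$ detects the failure.* Consider the interval $[C,A]=\{S:C\subseteq S\subseteq A\}$. By (2), all its members have closure $C$. By Lemma 3.1, $C$ is therefore its only *m*-connecting member.

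On this interval, let $g(S)=1$ if $A\rightsquigarrow S$, and $g(S)=0$ otherwise. Then $g(A)=1$ and $g(C)=0$. By (1), $g$ is non-decreasing, and $g(T)=g(S)$ whenever $T\rightsquigarrow S$. By Möbius inversion, there is a function $w$ with $g(T)=\sum_{C\subseteq S\subseteq T}w(S)$ for all $T\in[C,A]$. Hence

$$\sum_{S\in[C,A]}w(S)\,\delta_{\mathcal N}(S)=g(A)-g(C)=1.\tag{6}$$

Let $(N,M)$ be admissible. Then $\delta_{N,M}$ vanishes on $[C,A]$ unless $N$ contains $C$ and has last vertex $b$. In that case $C=\mathrm{cl}(C)\subseteq\mathrm{cl}(N)\subseteq M$, and so

$$\sum_{S\in[C,A]}w(S)\,\delta_{N,M}(S)=g(N\cap A)-g(M\cap A)\ \ge\ 0.\tag{7}$$

Substitute $\delta_{\mathcal N}=u^+-u^-$ in (6). By (7), the contribution of $-u^-$ is at most zero. So (7) is strictly positive for some $(N,M)\in\mathsf L^+$, where $N$ contains $C$ and has last vertex $b$. For this pair,

$$N\cap A\rightsquigarrow M\cap A\quad\text{fails.}\tag{8}$$

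*Step 2: no pair in $\mathsf L^+$ can do so.* Since $N\rightsquigarrow M$, (8) forces $N\not\subseteq A$. Let $v$ be the first vertex of $\mathrm{an}(N)\setminus A$. Its parents lie in $\mathrm{an}(N)\cap A$. Therefore

$$A\cup v\qquad\text{and}\qquad E=(\mathrm{an}(N)\cap A)\cup v$$

are both ancestral, with last vertex $b$. Also, $v$ has no child in $A$, because $A$ is ancestral and $v\notin A$.

The vertex $v$ has a bi-directed edge to $D(A)$. Otherwise $\mathrm{cl}(A\cup v)=C$, and $A\cup v\rightsquigarrow C$ would fail by (1), contrary to (c).

Since $D(A)\subseteq C\subseteq E$, we get $D(A)\cup v\subseteq D(E)$, and hence $\mathrm{cl}(E)\supsetneq C$. By (b), $E\rightsquigarrow\mathrm{cl}(E)$. By (a) and Proposition 2.2, the marginal on $E\setminus b$ satisfies the global Markov property for $\mathcal G_{E\setminus b}$. Lemma 3.3 now gives $E\setminus v\rightsquigarrow\mathrm{cl}(E)\setminus v$.

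Finally, $E\subseteq\mathrm{an}(N)$ implies $\mathrm{cl}(E)\subseteq\mathrm{cl}(N)\subseteq M$. Thus

$$\mathrm{cl}(E)\setminus v\ \subseteq\ M\cap A\ \subseteq\ N\cap A\ \subseteq\ E\setminus v.$$

By (1), $N\cap A\rightsquigarrow M\cap A$, which contradicts (8). ∎

### 3.3 Markov Implies Factorization

The converse holds for every admissible pair.

**Lemma 3.5.** *If $P$ satisfies the global Markov property for $\mathcal G$, then $N\rightsquigarrow M$ for every admissible pair $(N,M)$.*

*Proof.* Proposition 2.2 gives $\mathrm{an}(N)\rightsquigarrow\mathrm{cl}(N)$. Apply (1) to $\mathrm{cl}(N)\subseteq M\subseteq N\subseteq\mathrm{an}(N)$. ∎

### 3.4 Formalization

**Theorem 3.1.** *Let $\mathcal G$ be an ADMG with a consistent order. Let $u^\pm$ be the imsets returned by Algorithm 1, or those of any other admissible decomposition. Let $P$ have density $f$ with respect to a σ-finite product measure. Consider the following conditions:*

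*i.* $\displaystyle \log f(x)=\sum_{T\in\mathcal M}\phi_T(x)-\sum_{T\subseteq V}u^-(T)\,\phi_T(x)$ *for $P$-a.e. $x$;*

*ii.* $(\mu u^+)^\top m_P=0$*;*

*iii. $P$ satisfies the global Markov property for $\mathcal G$.*

*Conditions (i) and (iii) are equivalent. If $P$ has finite multiinformation, all three are equivalent.*

For directed MAGs and finite multiinformation, this is Theorem 4.3.1 of [1].

*Proof.* By Lemma 3.2, we may work with an arbitrary admissible decomposition $\mathsf L^\pm$. By Lemmas 3.4 and 3.5, (*iii*) is equivalent to

$$N\rightsquigarrow M\quad\text{for all }(N,M)\in\mathsf L^+.\tag{9}$$

(*i* ⇔ 9): We have $\log f=\sum_{T\in\mathcal M}\phi_T+\sum_T\big(u^+(T)-u^-(T)\big)\phi_T$. By (3), condition (*i*) therefore says that

$$\sum_{(N,M)\in\mathsf L^+}\iota_{N,M}=0\qquad P\text{-a.e.}$$

By Proposition 2.1, this follows from (9). Conversely, if it holds, integrate term by term, which is allowed because the negative parts are integrable. The integrals are nonnegative and sum to zero. So each vanishes, which gives (9).

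(*ii* ⇔ 9): If $m_P$ is finite, then (3) and Proposition 2.1 give

$$(\mu u^+)^\top m_P=\sum_{(N,M)\in\mathsf L^+}\int\iota_{N,M}\,dP.$$

This sum of nonnegative terms vanishes exactly when (9) holds. ∎

### 3.5 Worked-out Example

Consider the directed MAG with edges

$$a\to b,\qquad a\to c,\qquad b\to d,\qquad c\leftrightarrow e\leftrightarrow d,$$

in alphabetical order. Step 2 of Algorithm 1 records four pairs:

$$(abc,\,ac),\qquad(abcd,\,bd),\qquad(abce,\,ace),\qquad(abde,\,bde).$$

Step 3 places these in $\mathsf L^+$ together with $(abe,e)$. It places $(abe,ae)$ and $(abe,be)$ in $\mathsf L^-$.

Let $X_a=X_b=X_e$ be a fair coin, and let $X_c$ and $X_d$ be constant. The four recorded statements all hold:

$$c\perp\!\!\!\perp b\mid a,\qquad d\perp\!\!\!\perp ac\mid b,\qquad e\perp\!\!\!\perp b\mid ac,\qquad e\perp\!\!\!\perp a\mid bd.$$

However, $e\perp\!\!\!\perp ab$ fails, although the graph entails it. In Lemma 3.4, the extremal set is $A=abe$, with $C=e$. Step 1 of that proof finds the pair $(abe,e)$, which is the only violated member of $\mathsf L^+$.

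The recorded pairs alone therefore do not imply the global Markov property. This exposes a gap in the proof of [1, Lemma 4.3.5], which uses only recorded pairs and would require $(abe,e)$ to be one of them. Lemma 3.4 avoids the gap by using the whole identity $u^+-u^-=\delta_{\mathcal N}$.

Admissibility is needed in the other direction as well. Lemma 4.3.8 of [1] asserts that the graph entails $N\rightsquigarrow M$ for an arbitrary set $N$, when $M$ is its maximal *m*-connecting subset containing the last vertex. This fails for $a\to b\to c$ with $N=ac$ and $M=c$. Equation (5) shows that Algorithm 1 never selects such a set.

## 4 Discussion and Future Work

The factorization rests on two properties of Andrews's construction: each pair is admissible, and the signed sum of the pairs is $\delta_{\mathcal N}$. Any other decomposition with these properties also gives a valid criterion, so it would be useful to find one with few terms. We have not treated MAGs with undirected edges.
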